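# Flocking Below the Connectivity and Percolation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flocking model of Chen and Liu, $n$ agents start at uniform random points of $[0,1]^d$ and adjust their velocities toward those of the agents within distance $r_n$. We ask how many agents can be left behind when the initial neighbor graph is disconnected and the initial velocities are chosen adversarially. We assume that the weights are at most a small multiple of $1/\log n$, and that the speeds obey an explicit bound, which for standard weights is $r_n/n^2$ up to logarithms. For every $d\ge2$, a flock of order $n$ then forms on an interval of densities $nr_n^d$ strictly below the percolation threshold, where all initial components have $O(\log n)$ agents. In the plane, only order $\sqrt n$ agents can be left behind at these densities. For $1\ll nr_n^2=O(\log n)$ we determine the planar loss asymptotically. In particular, complete flocking begins at $\pi nr_n^2=\log n-\log\log n+O(1)$, before the neighbor graph becomes connected.

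## 1 Introduction

Groups of animals can reach a common velocity without central control. The models of Vicsek et al. [1] and of Cucker and Smale [2] explain this by repeated averaging. When the interaction has a short range, proofs of flocking usually assume that the neighbor graph is connected often enough [3], or give conditions under which its initial connectivity persists [4, 5].

For random initial positions, Chen, Liu and Guo [6] found that the smallest radius allowing a Vicsek-type system to synchronize agrees to leading order with the connectivity radius. Chen and Liu [7] obtained the corresponding result for the model studied here. Under conditions on the weights, they proved flocking for speeds up to $cr_n^3/\log n$ when the radius exceeds the connectivity radius by a constant factor. When it is smaller by a constant factor, they showed that agents at the boundary can escape at any positive speed.

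That negative result counts the loss of a single agent as a failure. It leaves open what happens to everyone else. We therefore ask: *how many agents can be left behind, and can the flock be much larger than every component of the initial graph?* We have not found this question in the literature.

The answer rests on a mechanical observation. At small speeds, the initial components move as nearly rigid bodies that cannot pass through each other. Components that are hooked together, or enclosed one within another, must then reach the same velocity. We show that hooks strictly lower the percolation threshold, using the enhancement method of Aizenman and Grimmett [8], which was adapted to geometric graphs in [9]. In the plane, enclosure confines the losses to the boundary. There we prove that, as the density grows, the boundary escape used in [6, 7] accounts for asymptotically all of them.

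Section 2 formulates the problem and Section 3 states the results. Section 4 introduces the graph that records hooks. Section 5 proves the theorems, and Section 6 lists what remains open. Three longer proofs are in the Appendix.

## 2 Problem Statement

### 2.1 The Flocking Model

Agents $1,\dots,n$ move in $\mathbb R^d$, $d\ge2$, according to

$$
\begin{aligned}
X_i(t+1)&=X_i(t)+V_i(t),\\
V_i(t+1)&=V_i(t)+\sum_{j}f_n(\|X_i(t)-X_j(t)\|)\,(V_j(t)-V_i(t)).
\end{aligned}\tag{1}
$$

The function $f_n$ is non-increasing, positive on $[0,r_n)$, and zero on $[r_n,\infty)$. We write the second equation as $V(t+1)=P(t)V(t)$. The matrix $P(t)$ is symmetric, with row sums one.

A *flock* is an equivalence class of the relation $\|V_i(t)-V_j(t)\|\to0$. Given the initial positions, let $M_n(v)$ be the smallest possible size of the largest flock, over all initial velocities with $\max_i\|V_i(0)\|\le v$. The worst-case number of agents left behind is

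$$W_n(v)=n-M_n(v).$$

Thus *$v$-flocking*, as defined in [7], means $W_n(v)=0$.

### 2.2 Random Geometric Graphs

Put $\lambda_n=nr_n^d$. For a locally finite set $\omega$, let $G(\omega)$ be the graph joining points at distance at most one. Let $\mathcal P_\lambda$ be a Poisson process of intensity $\lambda$. Let $\lambda_c\in(0,\infty)$ be the critical intensity, above which $G(\mathcal P_\lambda)$ almost surely has an infinite component.

Our proofs use two standard facts, valid for $\lambda>\lambda_c$; see [10, Chapter 10] and [11].

**(P1)** With probability tending to one as $\ell\to\infty$, the graph $G(\mathcal P_\lambda\cap[0,\ell]^d)$ has exactly one component of Euclidean diameter at least $\ell/10$.

**(P2)** Let $d=2$, and let $R$ be a rectangle with side lengths in $[\ell,20\ell]$. With probability at least $1-Ce^{-c\ell}$, the graph $G(\mathcal P_\lambda\cap R)$ contains a path whose ends lie within distance one of the two short sides.

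Three further facts about the initial neighbor graph serve only for comparison.

- If $\lambda_n\to\lambda<\lambda_c$, all components have $O(\log n)$ vertices with high probability [10].
- For $d=2$, the connectivity threshold is $\pi\lambda_n=\log n+O(1)$ [12].
- If $d=2$, $\lambda_n\to\infty$ and $\pi\lambda_n-\log n\to-\infty$, then the number of components and the number of vertices outside the largest one are both asymptotic in probability to $ne^{-\pi\lambda_n}$ [13].

### 2.3 Notation

We write w.h.p. for "with probability tending to one". The relation $Y_n=\Theta_P(a_n)$ means that both $Y_n/a_n$ and $a_n/Y_n$ are bounded in probability as $n\to\infty$. The unit ball has volume $\pi_d$. The closed ball of radius $a$ about $x$ is $B(x,a)$, and $A^a$ is the closed $a$-neighborhood of a set $A$. We write $A_1\leftrightarrow A_2$ if a path joins a vertex in $A_1$ to a vertex in $A_2$. The constants $c,C>0$ may change from line to line.

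The events $\{W_n(v)\ge k\}$ are projections of Borel sets, so they are Lebesgue measurable.

## 3 Main Results

We use the following assumptions.

**A1)** The initial positions are independent and uniform in $[0,1]^d$.

**A2)** $\lambda_n=O(\log n)$ and $f_n(0)\le[6\cdot7^d(\pi_d\lambda_n+\log n)]^{-1}$.

**A3)** With $\delta_n=(\log n)^{-2}$, the speed bound satisfies

$$0<v_n\le \delta_n\,r_n\,n^{-2}f_n\big((1-\delta_n)r_n\big)^2 .$$

Assumption A2 keeps the matrices $P(t)$ stochastic. When $\lambda_n=\Theta(\log n)$, it is the weight condition of [7] up to a constant factor. For standard weights, A3 is more restrictive than the speed condition in [7]; the improvement here concerns the radius.

### 3.1 Sufficient Conditions for a Large Flock

**Theorem 3.1.** *For every $d\ge2$ there is $\lambda_*=\lambda_*(d)<\lambda_c$ with the following property. Assume A1–A3 and $\lambda_n\to\lambda\in(\lambda_*,\infty)$. Then*

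*(i) $M_n(v_n)=\Theta_P(n)$;*

*(ii) if $d=2$, then $W_n(v_n)=\Theta_P(\sqrt n)$.*

For $\lambda_*<\lambda<\lambda_c$, no initial component has more than $O(\log n)$ agents. In the plane, almost all agents nevertheless converge to exactly the same velocity, however their small initial velocities are chosen.

### 3.2 A Necessary Condition for a Large Flock

**Theorem 3.2.** *Assume A1 and $\limsup\lambda_n<1/(e\pi_{d-1})$. Then w.h.p. $M_n(v)\le C(\log n)^d$ for all $v>0$.*

Together, the two theorems show that under A1–A3 the smallest radius guaranteeing a flock of order $n$ has order $n^{-1/d}$, and lies strictly below the percolation radius.

### 3.3 The Exact Threshold in the Plane

For $d=2$, define

$$\mu_n=\frac{2}{r_n}\,e^{-\pi nr_n^2/2}.$$

**Theorem 3.3.** *Let $d=2$. Assume A1–A3 and $\lambda_n\to\infty$.*

*(i) If $\mu_n\to\infty$, then $W_n(v_n)/\mu_n\to1$ in probability.*

*(ii) If $\mu_n\to\mu\in[0,\infty)$, then $W_n(v_n)$ converges in distribution to a Poisson variable of mean $\mu$.*

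**Corollary 3.4.** *Let $d=2$, assume A1–A3, and let $\pi nr_n^2=\log n-\log\log n+\beta+o(1)$ with $\beta\in\mathbb R$. Then*

$$\mathbb P(v_n\text{-flocking})\longrightarrow\exp\big(-2\sqrt\pi\,e^{-\beta/2}\big).$$

Indeed, $\mu_n\to2\sqrt\pi e^{-\beta/2}$ in this case. Throughout this window, the initial graph is disconnected w.h.p.

**Example 3.5.** Let $d=2$ and $f_n(x)=c_0(1-x/r_n)_+/\log n$, with $c_0$ small. Assumption A3 allows $v_n=c_0^2r_nn^{-2}(\log n)^{-8}$.

- If $\pi nr_n^2=\log n-\frac12\log\log n$, the initial graph has about $\sqrt{\log n}$ components, yet $v_n$-flocking holds w.h.p.
- If $\pi nr_n^2=\frac12\log n$, about $\sqrt n$ agents start outside the largest component, yet only about $\sqrt{8\pi/\log n}\;n^{1/4}$ can be lost.

## 4 The Interlocking Graph

Our hook is a ball-and-socket joint. The ball is a single agent, and the socket is a connected set that blocks its motion in every direction.

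**Definition 4.1.** A set $S\subset\omega\setminus\{b\}$ is a *socket* for $b\in\omega$ if

1. $|S|\le300^d$ and $G(S)$ is connected;
2. $\|y-b\|\le1.01$ for all $y\in S$;
3. for every unit vector $w$, some $y\in S$ satisfies $(y-b)\cdot w\ge1/5$.

The *interlocking graph* $H(\omega)$ is obtained from $G(\omega)$ by joining each $b$ to every point of each of its sockets. These extra edges are said to be *based at* $b$.

The definition requires no region to be empty, so $H(\omega)$ increases with $\omega$. The next result says that the extra edges compensate for a fixed decrease in density.

**Proposition 4.2.** *There are $\varepsilon\in(0,\lambda_c)$ and $D,a>0$, depending only on $d$, with the following property. Let $\Omega_0$ be compact and convex, and let $\Omega=\Omega_0^D$. Let $A_1,A_2$ be compact sets at distance greater than $2a$. Then*

$$
\mathbb P\big(A_1^a\leftrightarrow A_2^a\text{ in }H(\mathcal P_{\lambda_c-\varepsilon}\cap\Omega)\big)\ \ge\
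\mathbb P\big(A_1\leftrightarrow A_2\text{ in }G(\mathcal P_{\lambda_c+\varepsilon}\cap\Omega)\big).
$$

The proof is in Appendix A. We set $\lambda_*=\lambda_c-\varepsilon$.

## 5 Proofs of Main Results

Unless stated otherwise, lengths are now measured in units of $\rho_n=(1-2\delta_n)r_n$. The initial positions form a set $\omega_n$ in $Q=[0,L]^d$, where $L=1/\rho_n$. Their density is $\kappa=n/L^d=\lambda_n+o(1)$, and the interaction radius is $\bar r=1/(1-2\delta_n)$. Trajectories are interpolated linearly between integer times.

### 5.1 Key Lemmas

The first lemma gives a polynomial bound on accumulated velocity differences. Summability estimates of this kind go back to Chazelle [14] and to Hendrickx and Tsitsiklis [15].

**Lemma 5.1.** *Let $P$ be symmetric and stochastic, with diagonal entries at least $1/2$. Put $\Psi(V)=\sum_{k,l}\|V_k-V_l\|$. Then*

$$\Psi(PV)\le\Psi(V)-4\sum_{k<l}p_{kl}^2\|V_k-V_l\|.$$

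*Proof.* We have $(PV)_k-(PV)_l=\sum_{i,j}p_{ki}p_{lj}(V_i-V_j)$. For $k\ne l$, the terms $(i,j)=(k,l)$ and $(l,k)$ combine to $(p_{kk}p_{ll}-p_{kl}^2)(V_k-V_l)$. This coefficient is non-negative, so

$$\|(PV)_k-(PV)_l\|\le\sum_{i,j}p_{ki}p_{lj}\|V_i-V_j\|-2p_{kl}^2\|V_k-V_l\|.$$

Sum over $k,l$ and use that the column sums of $P$ are one. ∎

**Lemma 5.2.** *Under A1–A3, w.h.p. the following hold for all initial velocities of size at most $v_n$.*

*(i) If $i,j$ lie in the same component of $G(\omega_n)$, then $X_i(t)-X_j(t)$ always stays within $0.001$ of its initial value.*

*(ii) If they lie in different components, then $\|X_i(t)-X_j(t)\|\ge0.999$ for all $t$.*

*(iii) Every $V_i(t)$ converges.*

*Proof.* In this proof we take $r_n$ as the unit. Write $\delta=\delta_n$, let $\phi$ be the weight at distance $1-\delta$, and put $d_{ij}(t)=\|X_i(t)-X_j(t)\|$. The speed bound becomes $v\le\delta\phi^2/n^2$.

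By the Chernoff bound, with probability at least $1-1/n$ every agent initially has fewer than $2(\pi_d\lambda_n+\log n)$ neighbors. We work on this event and take $n$ large.

We prove by induction that all diagonal entries of $P(t)$ are at least $1/2$. Suppose this holds before time $t$. Up to time $t$ all speeds are at most $v$, so each relative step has length at most $2v\le\delta/2$. Define

$$\ell_{ij}=\sum_{s<t:\ d_{ij}(s)\le1-\delta}\|V_i(s)-V_j(s)\|.$$

Lemma 5.1 and $\Psi(V(0))\le2n^2v$ give

$$\sum_{i<j}\ell_{ij}\le\frac{n^2v}{2\phi^2}\le\frac\delta2.\tag{2}$$

Suppose $d_{ij}(0)\le1-2\delta$, so that $ij$ is an edge of $G(\omega_n)$. By (2), the distance cannot exceed $1-\delta$ by time $t$. Hence $X_i-X_j$ changes by at most $\ell_{ij}$. Summing along a self-avoiding path shows that relative positions within a component change by at most $\delta/2$.

Suppose instead that $d_{ij}(0)>1-2\delta$ and $d_{ij}(t)\le1-\delta$. Let $s$ be the least integer such that $d_{ij}\le1-\delta$ at times $s,\dots,t$. Either $s=0$ or $d_{ij}(s-1)>1-\delta$. In both cases $d_{ij}(s)>1-2\delta$. Thus (2) gives $d_{ij}(t)\ge1-5\delta/2$.

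In particular, the agents in any ball of radius $1/3$ at time $t$ were initially mutual neighbors. There are at most $3(\pi_d\lambda_n+\log n)$ of them. A unit ball is covered by $7^d$ such balls, so A2 bounds each weighted degree at time $t$ by $1/2$. This closes the induction. The two distance estimates, after interpolation and rescaling, give (i) and (ii).

For (iii), let $u(t)\in\mathbb R^n$ be a column of $V(t)$. The spectrum of $P(t)$ lies in $[0,1]$, so

$$\|u(t+1)-u(t)\|^2\le\|u(t)\|^2-\|u(t+1)\|^2\longrightarrow0.$$

For each $k$, the sum of the $k$ largest entries of $u(t)$ is bounded and non-increasing. Hence the sorted vector converges. Each entry of $u(t)$ therefore has finitely many limit points and vanishing increments, and so it converges. ∎

For $d=2$, a component of $H(\omega_n)$ *encloses* an agent outside it if some closed walk in the component, drawn with straight edges, has nonzero winding number about that agent.

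**Lemma 5.3.** *On the event of Lemma 5.2, each component of $H(\omega_n)$ is contained in a single flock. For $d=2$, this flock also contains every agent that the component encloses.*

*Proof.* Let $S$ be a socket for $b$, and let $y_0\in S$. We claim that the displacement of $b$ relative to $y_0$ always has length less than $1/5$. If both lie in the same component of $G(\omega_n)$, this follows from Lemma 5.2(i).

Otherwise, suppose that the displacement equals $w/5$ at some time, where $\|w\|=1$. Choose $y\in S$ with $(y-b)\cdot w\ge1/5$. By Lemma 5.2(i), the distance between these two agents is then at most

$$\|y-b-w/5\|+0.001\le\sqrt{1.01^2-0.04}+0.001=0.991.$$

This contradicts Lemma 5.2(ii), and the claim follows by continuity.

Every edge of $H(\omega_n)$ thus has length at most $1.21$ at all times. Since velocities converge, agents at bounded distance have the same limiting velocity. This proves the first statement.

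An agent outside the component can never lie on one of its moving edges, because it would then be within $0.61$ of an endpoint. Winding numbers are therefore preserved. An enclosed agent stays in the convex hull of the component, and so belongs to its flock. ∎

The next two lemmas concern only the initial positions. Let $h_i$ be the initial distance from agent $i$ to $\partial Q$.

**Lemma 5.4.** *Let $d=2$, assume A1 and A2, and let $\lambda_n\to\lambda\in(\lambda_*,\infty]$. One can select a set of agents, called the core, which is either empty or a component of $H(\omega_n)$, with the following properties. Call an agent safe if it belongs to the core or is enclosed by it. There are constants $c_1,C>0$ and $m_0\ge1$ such that, for large $n$:*

*(i) if $h_i\ge m_0$, then $\mathbb P(i\text{ is unsafe}\mid X_i(0))\le Ce^{-c_1\kappa h_i}$;*

*(ii) if $\lambda=\infty$ and $K\ge m_0$ is fixed, then, given $X_i(0)$, the probability that $i$ is unsafe and its component in $G(\omega_n)$ has Euclidean diameter greater than $3K$ is at most $Ce^{-c_1\kappa K}$.*

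The proof is in Appendix B.

Fix an integer $K\ge m_0$ with $c_1K\ge\pi$. The *rim* consists of the points of $Q$ within $4K$ of one side and at least $10K$ from the other three. An agent in the rim is *free* if every other agent is at distance at least $\bar r$ from its outward ray, perpendicular to the nearest side. Define:

- $F_n$, the number of free agents;
- $I_n\ge F_n$, the number of isolated vertices of $G(\omega_n)$ in the rim;
- $J_n$, the number of agents in components of $G(\omega_n)$ that lie in the rim, have at least two vertices, and have diameter at most $3K$.

**Lemma 5.5.** *Under the assumptions of Lemma 5.4:*

*(i) $\mathbb EF_n\sim\mu_n(1-e^{-8K\kappa})$, and for fixed $k$ the $k$th factorial moment satisfies*

$$\mathbb E(F_n)_k=(1+o(1))(\mathbb EF_n)^k+O\big(\kappa^ke^{-\pi\kappa/4}(1+\mu_n)^{k-1}\big);$$

*(ii) if $\lambda=\infty$, then $\mathbb EI_n\sim\mu_n$ and $\mathbb EJ_n=o(\mu_n)$.*

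The proof is in Appendix C.

Give each free agent speed $v$ along its outward ray, and leave all other agents at rest. Agents with different velocities then never interact, so no velocity changes. Also $F_n=O(L)=o(n)$, since free agents are separated by distance at least one. Hence, for large $n$,

$$W_n(v)\ge F_n\qquad\text{for every }v>0.\tag{3}$$

### 5.2 Proof of Theorem 3.1

(i) Since $\kappa\to\lambda>\lambda_*$, we may couple the processes so that $\mathcal P_{\lambda_*}\cap Q\subset\omega_n$ w.h.p. Fix $\eta>0$. Choose $m$ so that a ball of radius $m$ meets an infinite component of $G(\mathcal P_{\lambda_c+\varepsilon})$ with probability at least $1-\eta/3$.

Let $\Omega_0=[L/4,3L/4]^d$ and $x,y\in[L/3,2L/3]^d$. If $B(x,m)$ meets an infinite component, then for large $L$ it meets a component of $G(\mathcal P_{\lambda_c+\varepsilon}\cap\Omega_0)$ of diameter at least $L/20$. By (P1), the balls $B(x,m)$ and $B(y,m)$ are joined in that graph with probability at least $1-\eta$. Proposition 4.2 now gives

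$$\mathbb P\big(B(x,m+a)\leftrightarrow B(y,m+a)\text{ in }H(\mathcal P_{\lambda_*}\cap Q)\big)\ge1-\eta$$

whenever these larger balls are disjoint.

Take $N\ge c(\eta)L^d$ disjoint balls of this kind. By Markov's inequality, at least half of all pairs are joined with probability at least $1-2\eta$. On that event, some ball is joined to at least $(N-1)/2$ others. This ball meets at most $C(\eta)$ components, because points of different components are more than one apart. One component therefore has at least $c'(\eta)n$ vertices, and Lemma 5.3 completes the proof.

(ii) By Lemma 5.3, w.h.p. $W_n(v_n)$ is at most the number of unsafe agents. By Lemma 5.4(i), this number has expectation at most

$$4\kappa L\Big(m_0+C\int_{m_0}^\infty e^{-c_1\kappa h}\,dh\Big)=O(\sqrt n).$$

Conversely, Lemma 5.5(i) gives $\mathbb EF_n=\Theta(\sqrt n)$. With Chebyshev's inequality, it also gives $F_n/\mathbb EF_n\to1$ in probability. Now apply (3). ∎

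### 5.3 Proof of Theorem 3.2

Take $r_n$ as the unit. Draw an arc $i\to j$ if the ray $\{X_i(0)+te_1:t\ge0\}$ passes at distance less than one from $X_j(0)$. This is the directional blocking graph used in assembly planning [16].

Assign distinct numbers in $[0,v]$ to the strongly connected components, increasing along arcs between components. Give agent $i$ the velocity $u_ie_1$, where $u_i$ is the number of its component. If $u_i>u_j$, there is no arc $i\to j$, so these two agents never interact under free motion. Free motion therefore solves (1), and the flocks are exactly the strongly connected components.

The increment $y$ along an arc has $y_1>-1$ and transverse part of length less than one. The integral of $e^{-y_1}$ over this set is $e\pi_{d-1}$. Consider self-avoiding directed paths with $k$ arcs whose total first-coordinate increment $\Delta$ is non-positive. Since $\mathbf 1_{\{\Delta\le0\}}\le e^{-\Delta}$, their expected number is at most $n(e\pi_{d-1}\lambda_n)^k$. Thus w.h.p. all such paths have at most $C\log n$ arcs.

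Any two agents in the same strongly connected component are joined by such a path in one of the two directions. Their positions therefore differ by at most $C\log n$ in each coordinate. By the Chernoff bound, w.h.p. every cube of side $2C\log n$ centered at an agent contains $O((\log n)^d)$ agents. ∎

### 5.4 Proof of Theorem 3.3

Let $Y_n$ count the unsafe agents that have $h_i\ge K$ or lie in a component of $G(\omega_n)$ of diameter greater than $3K$. Apply Lemma 5.4(i) when $h_i\ge K$, and Lemma 5.4(ii) otherwise. Since $\mu_n\sim2Le^{-\pi\kappa/2}$, we obtain

$$\mathbb EY_n\le C\kappa Le^{-\pi\kappa}=o(\mu_n).$$

Divide the four corner squares of side $20K$ into cells of side $1/4$. Since $\kappa\to\infty$, w.h.p. all these cells are occupied. In that case, no component of diameter at most $3K$ meets a corner square of side $10K$. Every unsafe agent not counted by $Y_n$ is then counted by $I_n$ or $J_n$. With Lemma 5.3 and (3), this gives, w.h.p.,

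$$0\le W_n(v_n)-F_n\le(I_n-F_n)+J_n+Y_n.$$

The right side has expectation $o(\mu_n)$ by Lemma 5.5, so it suffices to prove both statements for $F_n$. If $\mu_n\to\infty$, use Lemma 5.5(i) with $k=2$ and Chebyshev's inequality. If $\mu_n\to\mu<\infty$, the same lemma gives $\mathbb E(F_n)_k\to\mu^k$ for every $k$, which implies the Poisson limit. ∎

## 6 Concluding Remarks

At small speeds, a flock can be held together by geometric constraints that the initial neighbor graph does not record. Under A1–A3, a flock of order $n$ does not require percolation, and complete flocking in the plane does not require connectivity.

Several questions remain. Our gap $\lambda_c-\lambda_*$ comes from a local modification argument and is very small. We have not shown that a single critical density separates the behaviors in Theorems 3.1 and 3.2. For $d\ge3$ we obtain only a positive fraction of the agents, because the enclosure argument is planar. We also do not know how far A3 can be relaxed.

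## Appendix

### A. Proof of Proposition 4.2

We use the Mecke formula and the Margulis–Russo formula for Poisson processes [17, Chapters 4 and 19]. The following lemma controls the cost of deleting points.

**Lemma A.1.** *Let $\omega$ be a Poisson process of intensity at most $2\lambda_c$, and let $U$ be a ball. Suppose that every configuration in an event $\mathcal F$ can be changed, by deleting points in $U$, into a configuration in $\mathcal F'$ with at most $k_0$ points in $U$. Then*

$$\mathbb E\big[(1+|\omega\cap U|)\mathbf 1_{\mathcal F}\big]\le C\,\mathbb P(\mathcal F'),$$

*where $C$ depends only on $d$, $k_0$ and the radius of $U$.*

*Proof.* Condition on $\omega^o=\omega\setminus U$, and let $\nu$ be the intensity measure on $U$. Sum over the possible retained subsets. The Mecke formula bounds the conditional expectation by

$$\sum_{k\le k_0}\frac{1+k+\nu(U)}{k!}\int\mathbf 1_{\mathcal F'}(\omega^o\cup\{y_1,\dots,y_k\})\,d\nu^k.$$

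This is at most $(1+k_0+\nu(U))e^{\nu(U)}\,\mathbb P(\mathcal F'\mid\omega^o)$. ∎

Fix $D$ large enough for Step 4, and put $a=2D+20$. All constants below depend only on $d$.

**Step 1: Interpolation.** Let $\Omega'$ consist of the points of $\Omega$ at distance greater than $a-3$ from $A_1\cup A_2$. For $\varepsilon\le\lambda_c/2$ and $|\lambda-\lambda_c|\le\varepsilon$, let $\omega$ be a Poisson process with intensity $\lambda$ on $\Omega'$ and $\lambda_c+\varepsilon$ on $\Omega\setminus\Omega'$.

Give each lattice cube $z+[0,1)^d$ that meets $\Omega$ an independent switch, which is on with probability $s\in[1/4,3/4]$. Keep all edges of $G(\omega)$, and keep those extra edges of $H(\omega)$ that are based in a cube whose switch is on. Let $\mathcal E$ be the increasing event that $A_1\leftrightarrow A_2$ in this graph, and let $\theta(\lambda,s)=\mathbb P(\mathcal E)$.

A location is *pivotal* if inserting a point there changes whether $\mathcal E$ occurs. A switch is pivotal if flipping it does so. The Margulis–Russo formulas give

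$$\partial_\lambda\theta=\int_{\Omega'}\mathbb P(x\text{ pivotal})\,dx,\qquad \partial_s\theta=\sum_z\mathbb P(z\text{ pivotal}).$$

We shall prove, with $C_0$ independent of $\varepsilon$, that

$$\partial_\lambda\theta\le C_0\,\partial_s\theta.\tag{4}$$

Given (4), take $\varepsilon=\min\{\lambda_c/2,1/(4C_0)\}$. Integration along a line segment yields

$$\theta(\lambda_c-\varepsilon,3/4)\ge\theta(\lambda_c+\varepsilon,1/4).$$

The right side is at least the right side of Proposition 4.2.

On $\mathcal E$, take a connecting path, stop it at its first visit to $A_2^a$, and start it at its last earlier visit to $A_1^a$. This subpath and its sockets are at distance at least $a-2.02$ from $A_1\cup A_2$. They therefore lie in $\Omega'$, so $A_1^a\leftrightarrow A_2^a$ in $H(\omega\cap\Omega')$. The proposition follows by monotonicity of $H$. It remains to prove (4).

**Step 2: Turning off nearby switches.** For $x\in\Omega'$, let $o$ be the nearest point of $\Omega_0$. Then $x\in B(o,D)\subset\Omega$. Put $U=B(o,D+10)$, and let $Z(x)$ be the set of switches whose cubes meet $B(o,D+13)$. This last ball misses $A_1\cup A_2$.

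While the switches in $Z(x)$ are off, all retained extra edges and their sockets lie outside $U$. Inserting or deleting points in $U$ then affects only edges of $G$.

Suppose $x$ is pivotal. Insert $x$ and turn off the switches in $Z(x)$ one at a time. Either one of them is pivotal at some stage, or $x$ is still pivotal at the end. Since $|Z(x)|\le C$,

$$\mathbb P(x\text{ pivotal})\le C\sum_{z\in Z(x)}\mathbb P(z\text{ pivotal for }\omega\cup\{x\})+C\,\mathbb P(\mathcal F_x).\tag{5}$$

Here $\mathcal F_x$ is the event that $x$ is pivotal and all switches in $Z(x)$ are off.

By the Mecke formula, the integral over $x$ of the first term in (5) is at most

$$C\sum_z\mathbb E\big[|\omega\cap B(z,C)|\,\mathbf 1_{\{z\text{ pivotal}\}}\big].\tag{6}$$

If $z$ is pivotal, take a shortest connecting path with $z$ on. Its non-consecutive vertices are more than one apart. Hence the path, together with one socket for each extra edge it uses, has boundedly many points in $B(z,C)$. Deleting all other points of that ball leaves $z$ pivotal. By Lemma A.1, applied conditionally on the switches, (6) is at most $C\partial_s\theta$.

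Each switch belongs to $Z(x)$ only for $x$ in a set of bounded volume. It therefore suffices to show that

$$\mathbb P(\mathcal F_x)\le C\sum_{z\in Z(x)}\mathbb P(z\text{ pivotal}).\tag{7}$$

**Step 3: Clearing a ball.** On $\mathcal F_x$, take a shortest connecting path in $\omega\cup\{x\}$. It passes through $x$. Removing $x$ leaves two paths, starting in $A_1$ and $A_2$ respectively, and both ending in $B(o,D+1)$.

Call the distance from a point to $o$ its *radius*. Almost surely all radii are distinct. A vertex of either path is a *record* if its radius is smaller than that of every earlier vertex of that path.

Steps ending in $U$ have length at most one. Hence each closed interval of length one in $[D+1,D+4]$ contains the radius of a record of each path. Among pairs of records in this range, one from each path, choose the pair whose radii are closest. Their radii differ by at most $1/2$, and no record has a radius strictly between them. Call the outer point $p$ and the inner point $q$.

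Truncate the paths at $p$ and $q$, and delete all points of $U$ not on the truncated paths. The resulting configuration lies in the event $\mathcal F_x'$ defined by the following conditions.

- The switches in $Z(x)$ are off, $\mathcal E$ fails, and $|\omega\cap U|\le k_0$ for a constant $k_0$.
- The second nearest point $p$ to $o$ has radius $\varrho\in[D+1,D+4]$. The nearest point $q$ has radius at least $\varrho-1/2$.
- One of $p,q$ is connected to $A_1$, and the other is connected to $A_2$.

Lemma A.1 gives $\mathbb P(\mathcal F_x)\le C\,\mathbb P(\mathcal F_x')$. On $\mathcal F_x'$ we have $\|p-q\|>1$, since $\mathcal E$ fails.

**Step 4: Designing a joint.** Fix a configuration in $\mathcal F_x'$ and a plane containing $o,p,q$. In this plane, let $(\xi,\zeta)$ denote the point of radius $\varrho-\zeta$ and polar angle $\xi/\varrho$, measured from $p$. Choose the orientation so that

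$$p=(0,0),\qquad q=(g,h),\qquad 0\le g\le\pi\varrho,\quad 0\le h\le\tfrac12 .$$

For $-10\le\xi\le\pi\varrho+10$ and $0\le\zeta\le30$, these coordinates represent distances below $50$ with error $O(1/D)$. Within distance $50$ of $p$ or $q$, the sphere about $o$ through that point also lies within $O(1/D)$ of its tangent hyperplane. We may therefore compute as though the picture were flat, and take $D$ large enough for the margins below to absorb the errors. In particular, $g\ge0.86$.

Put $u=(-0.28,0.96)$, $u'=(0.28,0.96)$ and $b=(0,24)$. Let $\tau$ be the unit vector at $b$ in the direction of increasing $\xi$. Define three sets.

- The curve $\Gamma_p$ starts at $p+0.9u$, follows direction $u$ until $\zeta=24$, and then follows that level to $(-0.9,24)$.
- The curve $\Gamma_q$ starts at $q+0.9u'$, follows direction $u'$ until $\zeta=24$, and then follows that level to $(1.005,24)$.
- The cap is $\Sigma=\{b+1.005w:\ w\in\mathbb R^d,\ \|w\|=1,\ w\cdot\tau\ge-1/4\}$.

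Thus $\Gamma_p$ approaches $b$ through the opening of the cap, while $\Gamma_q$ ends at the back of the cap.

We use one elementary inequality. If $e$ is a unit vector, $\|y\|\ge1$, $y\cdot e\le0.28\|y\|$ and $t\ge0.9$, then

$$\|te-y\|^2\ge0.72\,(t^2+\|y\|^2)>1.3.\tag{8}$$

The construction has three properties.

*(a) A point of $\omega$ within $1.1$ of $\Gamma_p\cup\{b\}$ is within one of $p$. The same holds for $\Gamma_q\cup\Sigma$ and $q$.*

Only the two slanted segments can come near $\omega$. Every point $y$ of $\omega$ other than $q$ has radius at least $\varrho$. In the flat picture this gives $(y-p)\cdot u\le0.28\|y-p\|$. The same bound holds for $y=q$, because $-0.28g+0.96h\le0.24$. Now apply (8). The argument for $\Gamma_q$ is identical, since no point has smaller radius than $q$.

*(b) The sets $\Gamma_p\cup\{b\}$ and $\Gamma_q\cup\Sigma$ are at distance at least $1.004$.*

We have $\xi\le-0.25$ on $\Gamma_p$ and $\xi\ge1.005$ on $\Gamma_q$. The point $b$ has $\xi=0$ and is at distance $1.005$ from $\Sigma$. Inequality (8) with $e=-\tau$ separates $\Sigma$ from the level part of $\Gamma_p$. The slanted part of $\Gamma_p$ is more than $6$ away from $b$.

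*(c) The $0.001$-neighborhoods of all these sets lie in $\Omega\cap U$.*

They clearly lie in $U$. The neighborhoods of $b$, of $\Sigma$, and of the curve points with $\zeta\ge5$ lie in $B(o,D)\subset\Omega$. Also $B(p+10u,1)\subset\Omega$ and $p\in\Omega$. By convexity, $B(p+tu,t/10)\subset\Omega$ for $0.9\le t\le10$. The same argument applies at $q$.

**Step 5: Building the joint.** Choose maximal $0.01$-separated subsets of $\Gamma_p$, $\Gamma_q$ and $\Sigma$. Their sizes are bounded, and the last has at most $300^d$ points. Place a ball of radius $0.001$ around each chosen point and around $b$.

Now retain each point of $\omega\cap U$ with probability $1/2$, and add an independent Poisson process on $U$ with half the intensity of $\omega$. This operation preserves the law of $\omega$. On $\mathcal F_x'$, by (c), the following event has conditional probability at least $c>0$: all old points are retained, every small ball receives a new point, and no other new points appear.

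On this event, (a) and (b) show that the new points form two groups. One joins only the component of $p$, and the other joins only the component of $q$. Hence $\mathcal E$ still fails.

Let $b'$ be a new point in the ball around $b$. Let $S$ contain one new point from each ball on $\Sigma$. The directions omitted from $\Sigma$ form a cap of angular radius $\arccos(1/4)$. Therefore, for every unit vector $w$, some $y\in S$ has

$$(y-b')\cdot w\ge\tfrac14-0.012>\tfrac15 .$$

Moreover, $G(S)$ is connected and $S\subset B(b',1.007)$. Thus $S$ is a socket for $b'$.

Turning on the switch of the cube containing $b'$ now connects $A_1$ to $A_2$. This switch belongs to $Z(x)$ and is pivotal. Hence $c\,\mathbb P(\mathcal F_x')\le\sum_{z\in Z(x)}\mathbb P(z\text{ pivotal})$, which proves (7). ∎

### B. Proof of Lemma 5.4

If two edges of $H$ intersect as segments, they lie in the same component. To see this, choose independent random endpoints of the two edges, each with mean equal to the intersection point. Their mean squared distance is the sum of the two variances, which is at most $1.01^2/2<1$. Some pair of endpoints is therefore equal or adjacent in $G$.

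**Crossings.** A *crossing* of an $m\times(m/10)$ rectangle in $Q$ is a path of $H$ inside the rectangle whose ends lie within $a_0$ of the two short sides. We take $a_0=D+a+1$ if $\lambda<\infty$, and $a_0=1/4$ if $\lambda=\infty$. We claim that, for $m\ge m_0$ and $n-1$ uniform points, a crossing fails to exist with probability at most $Ce^{-c\kappa m}$. Here $m_0$ is a large constant, at least $100(a_0+1)$.

Suppose $\lambda<\infty$. Shrink the rectangle by $D$ on every side to obtain $\Omega_0$. Let $A_1,A_2$ be the parts of $\Omega_0$ within one of its short sides. Then (P2) and Proposition 4.2 give the claim for $\mathcal P_{\lambda_*}$. The $n-1$ uniform points can be coupled to contain $\mathcal P_{\lambda_*}\cap Q$, except with probability $e^{-cn}$. This proves the claim.

Suppose $\lambda=\infty$. Cut the rectangle into $10k\times k$ square cells, with $k=\lceil0.4m\rceil$. Their side length lies in $[1/8,1/4]$. If no lengthwise path of occupied cells exists, planar duality gives a path of $k$ distinct empty cells that starts at a long side and may take diagonal steps. This has probability at most $10k\,8^ke^{-(n-1)k/(64L^2)}\le e^{-c\kappa m}$.

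**Good squares.** Cut a square into ten equal horizontal strips and ten equal vertical strips. Call strips $2,\dots,9$ *inner*, and call the square *good* if every inner strip has a crossing. Horizontal and vertical inner crossings intersect, so all of them lie in one component of $H$. Define the core to be this component for $Q$ if $Q$ is good, and to be empty otherwise.

Nested good squares of sides $m\ge m_0$ and $2m$ have the same component. Indeed, an inner horizontal crossing of the smaller square traverses an inner vertical strip of the larger one, and meets its crossing.

For $m=2^{-k}L$, let $Q_m$ be the axis-parallel square of side $m$ in $Q$ whose center is nearest to $X_i(0)$. These squares contain $X_i(0)$ and are nested. Given $X_i(0)$, for $m\ge m_0$ the squares $Q_m,Q_{2m},\dots,Q_L=Q$ are all good with probability at least $1-Ce^{-c_1\kappa m}$. On this event, the inner crossings of $Q_m$ belong to the core.

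(i) Choose $m\in[h_i,2h_i]$, so that $Q_m$ is centered at $X_i(0)$. Take the horizontal and vertical crossings of strips $2$ and $9$, and link them by edges of $G$ near their intersections. This gives a closed walk in the core that winds once around the center. Hence $i$ is safe.

(ii) Choose $m\in[K,2K]$. If the component of $i$ has diameter greater than $3K$, a path of $G$ from $X_i(0)$ leaves $Q_m$. It leaves through a side not contained in $\partial Q$, and such a side is at distance at least $m/2$ from $X_i(0)$. The path therefore passes from one long side of an inner strip to the other.

Extend the crossing of that strip to its short sides by segments of length at most $1/4$. The path must meet the crossing or one of these extensions. In the latter case, a vertex of the path is within $3/4$ of an end of the crossing. In both cases $i$ belongs to the core. ∎

### C. Proof of Lemma 5.5

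For fixed $k$, a region of bounded area $A$ avoids $n-k$ uniform points with probability $(1+o(1))e^{-\kappa A}$. This holds uniformly, since $\kappa^2/n\to0$. We describe the geometry along the bottom side of $Q$.

(i) An agent at height $h$ in the rim is free exactly when a half-disc and a rectangle, of total area $\pi\bar r^2/2+2\bar rh$, contain no other agent. Since $\kappa\bar r^2=\lambda_n$ and $L/\bar r=1/r_n$,

$$\mathbb EF_n\sim4\kappa L\int_0^{4K}e^{-\kappa(\pi\bar r^2/2+2\bar rh)}\,dh\sim\mu_n(1-e^{-8K\kappa}).$$

Split a $k$-tuple of free agents into groups, by linking agents on the same side whose abscissae differ by less than $2\bar r$. The empty regions of different groups are disjoint. Tuples whose groups are all singletons contribute $(1+o(1))(\mathbb EF_n)^k$ to the factorial moment.

The abscissae of two free agents on the same side differ by at least $\bar r$. Otherwise the ray of the higher agent would pass too close to the lower one. A group of $j\ge2$ agents therefore requires an empty area of at least $3\pi\bar r^2/4$. Such a group contributes a factor

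$$O\big(L\kappa^je^{-3\pi\lambda_n/4}\big)=O\big(\mu_n\kappa^je^{-\pi\kappa/4}\big).$$

A tuple containing such a group has at most $k-1$ groups. Summing over the possible partitions proves (i).

(ii) The unit disc about a point of the rim at height $h$ meets $Q$ in area $\pi/2+\psi(h)$, where

$$\psi(h)=2\int_0^{\min(h,1)}\sqrt{1-y^2}\,dy.$$

We have $\psi(h)\sim2h$ as $h\to0$, and $\psi(h)\ge ch$ on $[0,4K]$. Hence

$$\mathbb EI_n\sim4\kappa Le^{-\pi\kappa/2}\int_0^{4K}e^{-\kappa\psi(h)}\,dh\sim\mu_n.$$

Now consider a component counted by $J_n$. Let $w$ be its width and $t$ its greatest height. Its leftmost, rightmost and topmost vertices almost surely form a set of $k\in\{2,3\}$ points. These points determine a $w\times t$ rectangle $R$, resting on the bottom side, which contains the component. The parts of their unit discs in $Q\setminus R$ contain no agent. We bound the area of this empty region in two ways.

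- It contains the upper half-disc at the topmost vertex, and a disjoint rectangle of size $\frac12\times\min(t,\frac12)$ to the left of $R$.
- It contains the two outer upper quarter-discs at the leftmost and rightmost vertices, and a disjoint rectangle of size $\min(w,\frac12)\times\frac12$ above $R$.

With $s=\max(w,t)\le4K$, the empty area is thus at least $\pi/2+cs$. Conditionally on this emptiness, $R$ contains $O(1+\kappa s^2)$ agents in expectation. Once one abscissa is fixed, the $k$-tuples with $\max(w,t)\le s$ have volume proportional to $s^{2k-1}$. Therefore

$$\mathbb EJ_n\le CLe^{-\pi\kappa/2}\sum_{k=2}^3\kappa^k\int_0^\infty s^{2k-2}(1+\kappa s^2)e^{-c\kappa s}\,ds=O(\mu_n/\kappa).\qquad∎$$

## References

[1] T. Vicsek, A. Czirók, E. Ben-Jacob, I. Cohen, O. Shochet, Novel type of phase transition in a system of self-driven particles, *Phys. Rev. Lett.* 75 (1995), 1226–1229.

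[2] F. Cucker, S. Smale, Emergent behavior in flocks, *IEEE Trans. Automat. Control* 52 (2007), 852–862.

[3] A. Jadbabaie, J. Lin, A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules, *IEEE Trans. Automat. Control* 48 (2003), 988–1001.

[4] S. Martin, A. Girard, A. Fazeli, A. Jadbabaie, Multiagent flocking under general communication rule, *IEEE Trans. Control Netw. Syst.* 1 (2014), 155–166.

[5] J. Morales, J. Peszek, E. Tadmor, Flocking with short-range interactions, *J. Stat. Phys.* 176 (2019), 382–397.

[6] G. Chen, Z. Liu, L. Guo, The smallest possible interaction radius for flock synchronization, *SIAM J. Control Optim.* 50 (2012), 1950–1970.

[7] G. Chen, Z. Liu, Flocking with general local interaction and large population, *J. Syst. Sci. Complex.* (2019), arXiv:1912.10751.

[8] M. Aizenman, G. Grimmett, Strict monotonicity for critical points in percolation and ferromagnetic models, *J. Stat. Phys.* 63 (1991), 817–835.

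[9] M. Franceschetti, M. D. Penrose, T. Rosoman, Strict inequalities of critical probabilities on Gilbert's continuum percolation graph, arXiv:1004.1596.

[10] M. D. Penrose, *Random Geometric Graphs*, Oxford University Press, 2003.

[11] M. D. Penrose, A. Pisztora, Large deviations for discrete and continuous percolation, *Adv. Appl. Probab.* 28 (1996), 29–52.

[12] M. D. Penrose, The longest edge of the random minimal spanning tree, *Ann. Appl. Probab.* 7 (1997), 340–361.

[13] M. D. Penrose, X. Yang, On the components of random geometric graphs in the dense limit, arXiv:2501.02676.

[14] B. Chazelle, The total $s$-energy of a multiagent system, *SIAM J. Control Optim.* 49 (2011), 1680–1706.

[15] J. M. Hendrickx, J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, *IEEE Trans. Automat. Control* 58 (2013), 214–218.

[16] R. H. Wilson, J.-C. Latombe, Geometric reasoning about mechanical assembly, *Artificial Intelligence* 71 (1994), 371–396.

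[17] G. Last, M. D. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
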